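# VARIATIONAL CONVEXITY AND THE DENSE UNIQUENESS OF PROXIMAL STATIONARY POINTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a lower semicontinuous function on $\mathbb R^n$, variational convexity at a regular subgradient is known to be equivalent to local monotonicity of the subgradient mapping. It is shown here that much less than monotonicity suffices. It is enough that a dense set of proximal subproblems have at most one stationary point in a primal-dual localization, provided that no subproblem has a line segment or a circular arc of such points. Neither exception can be omitted in general, but both can be omitted at a strict local minimizer of the tilted function. Applications are made to the global convexity of closed sets and of functions with an affine minorant, and to the proximal point algorithm.

**Keywords:** *variational convexity, local monotonicity, proximal subgradients, dense uniqueness, Morse index, proximal point algorithm.*

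## 1 Introduction

Throughout, $f:\mathbb R^n\to(-\infty,\infty]$ is proper and lower semicontinuous (lsc). Following [22], a vector $v$ is a *regular* subgradient at $x\in\operatorname{dom}f$, written $v\in\hat\partial f(x)$, if
$$f(x')\ge f(x)+v\cdot(x'-x)+o(|x'-x|).$$
It is a *proximal* subgradient, $v\in\partial_pf(x)$, if the error term can be taken to be $-\frac r2|x'-x|^2$ near $x$ for some $r$. It is a *general* subgradient, $v\in\partial f(x)$, if it is a limit of regular subgradients at points $x_j\to x$ with $f(x_j)\to f(x)$. Proximal subgradients produce the same limits [22, 8.46, 8.47].

By a *window* around $(\bar x,\bar v)\in\operatorname{gph}\partial f$ we mean a set
$$W=X_\varepsilon\times V,\qquad X_\varepsilon=\{x\in X\mid f(x)<f(\bar x)+\varepsilon\},\tag{1.1}$$
where $X$ and $V$ are open neighborhoods of $\bar x$ and $\bar v$, and $0<\varepsilon\le\infty$.

**Definition 1** (variational convexity) [18, 20]**.** *For $s\in\mathbb R$, the function $f$ is variationally $s$-convex at $\bar x$ for $\bar v$ if there are a window with $X$ and $V$ convex, and an lsc function $\hat f\le f$ on $X$ with $\hat f-\frac s2|\cdot|^2$ convex, such that*
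$$W\cap\operatorname{gph}\partial f=[X\times V]\cap\operatorname{gph}\partial\hat f,\quad\text{with } f(x)=\hat f(x)\text{ for the pairs }(x,v)\text{ in this set}.\tag{1.2}$$
*Variational convexity is the case $s=0$.*

Rockafellar proved that, when $\bar v\in\hat\partial f(\bar x)$, this property is equivalent to each of the following holding in some window:
$$(v'-v)\cdot(x'-x)\ge s|x'-x|^2\quad\text{for }(x,v),(x',v')\in W\cap\operatorname{gph}\partial f,\tag{1.3}$$
$$f(x')\ge f(x)+v\cdot(x'-x)+\tfrac s2|x'-x|^2\quad\text{for }x'\in X,\ (x,v)\in W\cap\operatorname{gph}\partial f.\tag{1.4}$$
This is [18, Theorems 1 and 2] for $s\ge0$ and [20, Theorem 1] for all $s$; see also [6, Theorem 2.7]. The hard step leads from (1.3) to (1.4), and our aim is to weaken its hypothesis.

For $\pi=(z,\lambda)\in\mathbb R^n\times\mathbb R$ and a given window, put
$$f_\pi(x)=f(x)+\tfrac\lambda2|x|^2-z\cdot x,\qquad S(\pi)=\{x\mid (x,z-\lambda x)\in W\cap\operatorname{gph}\partial_pf\}.\tag{1.5}$$
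When $\lambda>0$, minimizing $f_\pi$ is the proximal subproblem with center $z/\lambda$ and step size $1/\lambda$. The set $S(\pi)$ consists of its stationary points in the window, whether they are minimizers or not. Monotonicity permits at most one such point for every $\pi$ with $\lambda>0$. We ask for this only on a dense set, which may be countable.

**Definition 2** (dense uniqueness)**.** *Dense uniqueness holds in a window if the parameters $\pi$ for which $S(\pi)$ has at most one element are dense in $\mathbb R^n\times(0,\infty)$.*

The main results follow, with proofs in Section 2. An *arc* means a line segment or a circular arc of positive length, and $B(x,r)$ denotes an open ball.

**Theorem 1** (characterization by dense uniqueness)**.** *When $\bar v\in\hat\partial f(\bar x)$, the following are equivalent:*

(a) *$\partial f$ is monotone in some window around $(\bar x,\bar v)$;*

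(b) *$f$ is variationally convex at $\bar x$ for $\bar v$;*

(c) *(1.4) holds with $s=0$ in some window;*

(d) *in some window, dense uniqueness holds and no set $S(z,\lambda)$ with $\lambda>0$ includes an arc.*

*In (d) it suffices to exclude arcs consisting of local minimizers of $f_{z,\lambda}$. Moreover, (d) implies the other properties for a general $\bar v\in\partial f(\bar x)$ if, for the window in (d), there is $\rho>0$ with*
$$B(\bar v,\rho)\subset V,\qquad\liminf_{x\to\bar x,\;x\ne\bar x}\frac{f(x)-f(\bar x)-\bar v\cdot(x-\bar x)}{|x-\bar x|}>-\rho.\tag{1.6}$$

Thus, when variational convexity fails at a regular subgradient, it fails conspicuously in every window. Either a nonempty *open set* of proximal subproblems have several stationary points each, or some subproblem has a straight or circular arc of local minimizers.

**Theorem 2** (strict minimizers)**.** *Let $s\in\mathbb R$, and let $\bar x\in\operatorname{dom}f$ be a strict local minimizer of $f(x)-\bar v\cdot x-\frac s2|x-\bar x|^2$. Then $f$ is variationally $s$-convex at $\bar x$ for $\bar v$ if and only if, in some window, $S(z,\lambda)$ has at most one element for a dense set of $(z,\lambda)$ in $\mathbb R^n\times(-s,\infty)$.*

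For $s>0$ and $\bar v=0$, this leads to tilt stability with Lipschitz modulus $1/s$ through [18, Theorem 3]. For $s$ negative enough, the strict minimality holds at any proximal subgradient. In that case the theorem gives a criterion for prox-regularity that dispenses with the hypomonotonicity assumed in [16].

**Theorem 3** (global convexity)**.**

(a) *If $f$ majorizes an affine function, then $f$ is convex if and only if $(\partial_pf+\lambda I)^{-1}(z)$ has at most one element for a dense set of $(z,\lambda)$ in $\mathbb R^n\times(0,\infty)$.*

(b) *A nonempty closed set $D\subset\mathbb R^n$ is convex if and only if, for a dense set of $u\in\mathbb R^n$, there is at most one $x\in D$ at which $u-x$ is a proximal normal to $D$.*

Three examples show the need for the hypotheses.

*Segments.* Let $f(x_1,x_2)=-\frac12x_1^2$. Then $S(z,\lambda)$ has at most one element when $0<\lambda\ne1$, and it lies in a line when $\lambda=1$. Dense uniqueness holds and no circular arcs occur, but $f$ is nowhere variationally convex.

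*Circles.* Let $f$ be the indicator of the unit circle in $\mathbb R^2$, with $\bar x=(1,0)$, $\bar v=0$ and $X=\{x_1>0\}$. Then $S(z,\lambda)$ has at most one element when $z\ne0$, and it never includes a segment. Yet the pairs $(x,-\lambda x)$ with small $\lambda>0$ violate monotonicity in every window. This also shows that strictness cannot be dropped from Theorem 2.

*The threshold in (1.6).* Let $f(x)=\min\{0,-\rho x\}$ on $\mathbb R$, with $\bar x=\bar v=0$ and $V=(-\rho,\rho)$. The localized graph lies in $\mathbb R\times\{0\}$, so (a) and (d) hold. The lower limit in (1.6) equals $-\rho$, and (b) fails because $0$ is not a local minimizer.

Since [18], variational convexity has been studied in infinite dimensions [7], through Moreau envelopes [8], and through second-order objects [6, 21]. Closer to our subject are results that infer convexity properties from uniqueness. These include the Bunt–Motzkin theorem on nearest points [14], Wang's version for proximal mappings [23], and local results on resolvents, inverse subgradient mappings and firm nonexpansiveness [1, 4, 19]. They assume single-valuedness at *every* point of an open set. The proof in [18] likewise invokes monotonicity only to exclude pairs with $v'-v=-\lambda(x'-x)$, so a criterion based on uniqueness for *all* $\pi$ is implicit there.

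Passing to a dense set calls for a different argument. Global minimizers are generically unique whether or not the function is convex, so they cannot supply the second stationary point. Local minimizers need not supply it either, as the circle shows. A saddle point has to be produced, and it must carry a proximal subgradient, which a concave kink does not. We achieve this with a Morse index estimate in the manner of Lazer and Solimini [11], applied to a Lasry–Lions regularization [10].

The radial penalty in Lemma 2 is adapted from [18]. Lemma 4 adapts the top-set method for the spherical two-piece property, due to Banchoff and Kuiper [2, 9]. The appearance of segments and circles parallels the geometry of Dupin hypersurfaces [3].

## 2 The proofs of Theorems 1, 2 and 3

Call a function $g$ *confined* if it is proper and lsc with bounded domain. Define $g_\pi$ as in (1.5), and let $P_g(\pi)=\operatorname{argmin}g_\pi$, a nonempty compact set. Since $g_\pi-g$ depends continuously on $\pi$, uniformly on $\operatorname{dom}g$,
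$$\pi_j\to\pi,\quad x_j\in P_g(\pi_j),\quad x_j\to x\quad\Longrightarrow\quad x\in P_g(\pi),\quad g(x_j)\to g(x).\tag{2.1}$$
The finite convex function $h_\lambda(z)=-\min g_{z,\lambda}$ satisfies
$$\partial h_\lambda(z)=\operatorname{conv}P_g(z,\lambda).\tag{2.2}$$
The inclusion $\supset$ is immediate. The reverse follows from (2.1), because $\partial h_\lambda(z)$ is the convex hull of the limits of gradients at nearby points [17, Theorem 25.6]. We also note that
$$f_\pi(x')-f_\pi(x)=f(x')-f(x)-v\cdot(x'-x)+\tfrac\lambda2|x'-x|^2\quad\text{when }\pi=(v+\lambda x,\lambda).\tag{2.3}$$

Fix a window, and let $\Gamma=W\cap\operatorname{gph}\partial_pf$. Say that a compact set $C$ *traps* $\pi$ if $g=f+\iota_C$ is proper and $P_g(\pi)\subset S(\pi)\cap\operatorname{int}C$, where $\iota_C$ is the indicator of $C$. The parameters trapped by $C$ form an open set. This follows from (2.1), since a local minimizer $x$ of $f_{z,\lambda}$ has $z-\lambda x\in\partial_pf(x)$, and the window imposes open conditions on $(x,v,f(x))$. If $x\in S(\pi)$ is a strict local minimizer of $f_\pi$, then every small closed ball centered at $x$ traps $\pi$.

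All three theorems depend on the following fact, whose proof is given at the end of this section.

**Lemma 1.** *Assume dense uniqueness, and let $C$ trap $\pi=(z,\lambda)$ with $\lambda>0$. Then $S(\pi)$ consists of a single point $p$, and there is $\sigma>0$ such that*
$$f_\pi(x)\ge f_\pi(p)+\tfrac\sigma2|x-p|^2\quad\text{for }x\in C.$$

We first deduce Theorem 3. Necessity is clear from monotonicity. For sufficiency in (a), use $X=V=\mathbb R^n$ and $\varepsilon=\infty$. When $\lambda>0$ the function $f_\pi$ is coercive, so a large ball traps $\pi$. Lemma 1 then gives $S(\pi)=\operatorname{argmin}f_\pi$.

If $v\in\partial_pf(x)$, we have $x\in S(v+\lambda x,\lambda)$ for all $\lambda>0$. Letting $\lambda\downarrow0$ in (2.3) yields $f(x')\ge f(x)+v\cdot(x'-x)$ for all $x'$. This extends by limits to $v\in\partial f(x)$. Hence $\partial f$ is monotone and $f$ is convex [22, 12.17]. Part (b) is the case $f=\iota_D$, with $u=z/\lambda$.

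In Theorem 2, necessity follows from (1.3). For sufficiency we reduce to $s=0$ by passing to $\tilde f=f-\frac s2|\cdot-\bar x|^2$. The map $(x,v)\mapsto(x,v+s(x-\bar x))$ carries any small enough window for $\tilde f$ into the given window for $f$. The stationary sets then satisfy $\tilde S(z,\lambda)\subset S(z-s\bar x,\lambda-s)$, so dense uniqueness holds for $\tilde f$. Also, (1.4) for $\tilde f$ at level $0$ gives (1.4) for $f$ at level $s$, in a smaller window.

With $s=0$, a small closed ball $C$ around $\bar x$ traps $(\bar v,0)$, and hence all parameters in an open neighborhood $N$ of $(\bar v,0)$. Let $(x,v)\in\Gamma$ with $(v,0)\in N$. For small $\lambda>0$, the parameter $\pi=(v+\lambda x,\lambda)$ lies in $N$, and $x\in S(\pi)$. By Lemma 1, $x$ minimizes $f_\pi$ over $C$. Letting $\lambda\downarrow0$ gives
$$f(x')\ge f(x)+v\cdot(x'-x)\quad\text{for }x'\in C.$$
Taking limits of proximal subgradients gives (1.4) in a smaller window. Theorem 2 follows from Rockafellar's equivalence.

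We turn to Theorem 1. The implications (c) $\Rightarrow$ (b) $\Rightarrow$ (a) are in [18]; note that (c) itself makes $\bar v$ regular. The implication (a) $\Rightarrow$ (d) is immediate. A regular subgradient satisfies (1.6) for all small $\rho$. It therefore remains to derive (c) from (1.6), dense uniqueness, and the absence of arcs of local minimizers.

For $(x,v)\in\Gamma$, define the finite number
$$\ell(x,v)=\inf\{\lambda>0\mid x\text{ is a local minimizer of }f_{v+\lambda x,\lambda}\}.$$
For $\lambda>\ell(x,v)$ the local minimum is strict, by (2.3). Under dense uniqueness, Lemma 1 therefore gives
$$S(v+\lambda x,\lambda)=\{x\}\quad\text{for }\lambda>\ell(x,v).\tag{2.4}$$
The next lemma converts this into minimality over a ball of uniform size.

**Lemma 2.** *Assume dense uniqueness. Let $(\tilde x,\tilde v)\in W$ satisfy (1.6) in place of $(\bar x,\bar v)$, and let $\bar\lambda\ge0$. There is $\delta>0$ such that, whenever $(x_0,v_0)\in\Gamma$ satisfies*
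$$|x_0-\tilde x|<\delta,\qquad|v_0-\tilde v|<\delta,\qquad f(x_0)<f(\tilde x)+\delta,\tag{2.5}$$
*and $\ell(x_0,v_0)\le\lambda_0\le\bar\lambda$, one has*
$$\psi(x):=f(x)-f(x_0)-v_0\cdot(x-x_0)+\tfrac{\lambda_0}2|x-x_0|^2\ge0\quad\text{for }x\in B(\tilde x,\delta).$$

**Proof.** Choose $0<\eta<\rho'<\rho$ and $R>0$ so that $B(\tilde x,2R)\subset X$ and
$$f(x)\ge f(\tilde x)+\tilde v\cdot(x-\tilde x)-\eta|x-\tilde x|\quad\text{on }B(\tilde x,2R).$$
Take $R$ small enough that also $\rho'+\bar\lambda R<\rho$ and $f(\tilde x)+|\tilde v|R<f(\bar x)+\varepsilon$. Choose a smooth function $\theta$ on $\mathbb R$ that vanishes on $(-\infty,r]$ for some $r\in(0,R)$, with $0\le\theta'\le\rho'$ and $\theta(R)>\eta R$. Finally, choose $\delta\in(0,r/2)$ so that
$$\delta(1+\eta+|\tilde v|+R)<\theta(R)-\eta R,\qquad\rho'+\bar\lambda R+2\delta<\rho,$$
$$f(\tilde x)+\delta+(|\tilde v|+\delta)R<f(\bar x)+\varepsilon.$$
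On the sphere $|x-x_0|=R$ we then have
$$\psi(x)\ge-\eta R-\delta(1+\eta+|\tilde v|+R)>-\theta(R).$$

Suppose $\psi(x_1)<0$ for some $x_1\in B(\tilde x,\delta)$. Then $|x_1-x_0|<r$. Take $\kappa\in(0,\delta)$ with $\psi(x_1)+\kappa r<0$, and let $x$ minimize
$$\psi+\theta(|\cdot-x_0|)+\kappa|\cdot-x_0|$$
over the closed ball of radius $R$ around $x_0$. The minimum is negative, so $d=|x-x_0|$ lies in $(0,R)$. The penalty is smooth near $x$, and consequently
$$v:=v_0-\lambda(x-x_0)\in\partial_pf(x),\qquad\lambda:=\lambda_0+\frac{\theta'(d)+\kappa}{d}>\lambda_0.$$
We have $x\in X$ and $|v-\tilde v|<2\delta+\bar\lambda R+\rho'<\rho$. From $\psi(x)<0$ we get $f(x)<f(x_0)+|v_0|R<f(\bar x)+\varepsilon$. Thus $x\in S(v_0+\lambda x_0,\lambda)$, contrary to (2.4). $\square$

It remains to show that $\ell$ vanishes unless an arc is present. Two preparatory lemmas are needed, neither of which involves $f$.

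**Lemma 3.** *Let $g$ be confined, with $P_g$ convex-valued on an open set $\Omega\subset\mathbb R^{n+1}$. Each point of $\Omega$ has a neighborhood on which $P_g(\pi)$ is a singleton $\{p(\pi)\}$ and, for a fixed $\sigma>0$,*
$$g_\pi(x)\ge g_\pi(p(\pi))+\tfrac\sigma2|x-p(\pi)|^2\quad\text{for all }x.$$
*On that neighborhood, $p(z,\lambda)$ is Lipschitz continuous in $z$.*

**Proof.** Let $\operatorname{dom}g\subset B(0,R)$. Choose the neighborhood and $\sigma$ so that $(z-\sigma x,\lambda-\sigma)\in\Omega$ whenever $(z,\lambda)$ is in the neighborhood and $|x|\le R$. By Moreau's theorem [13], we can write $z=z'+\sigma p$ with $p\in\partial h_{\lambda-\sigma}(z')$. By (2.2) we have $|p|\le R$, so $(z',\lambda-\sigma)\in\Omega$. Convexity then gives $p\in P_g(z',\lambda-\sigma)$. Since
$$g_{z,\lambda}=g_{z',\lambda-\sigma}+\tfrac\sigma2|\cdot-p|^2+\text{const},$$
uniqueness and growth follow. Adding the growth inequalities for $z_1$ and $z_2$ gives $\sigma|p_1-p_2|^2\le(z_1-z_2)\cdot(p_1-p_2)$, and hence the Lipschitz property. $\square$

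Let $\mathcal Q$ be the vector space of functions $q(x)=\alpha|x|^2+b\cdot x+\gamma$. Call a nonempty locally compact set $K\subset\mathbb R^n$ *round* if, for each $q\in\mathcal Q$, every local minimizer of $q$ on $K$ is a global minimizer on $K$. It suffices to check strict local minimizers $x_1$, as one sees by adding $\kappa|\cdot-x_1|^2$ and letting $\kappa\downarrow0$.

Roundness can be verified by the following *perturbation test*. Let $G$ be lsc on a locally compact set $Y$, attaining a finite minimum with $K=\operatorname{argmin}_YG$. Let $x_1$ be a strict local minimizer of $q\in\mathcal Q$ on $K$. Take a compact neighborhood $C$ of $x_1$ in $Y$ such that $x_1$ is the only minimizer of $q$ on $K\cap C$, and let $x_\tau$ minimize $G+\tau q$ on $C$.

Then $q(x_\tau)\le q(x_1)$ and $G(x_\tau)\to G(x_1)$ as $\tau\downarrow0$, so $x_\tau\to x_1$. In particular, $x_\tau$ is a local minimizer of $G+\tau q$ on $Y$ for small $\tau$. If these local minimizers are global on $Y$, then every $y\in K$ satisfies $q(y)\ge q(x_\tau)\to q(x_1)$. When this happens for all such $q$ and $x_1$, the set $K$ is round.

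In particular, a nonempty set of minimizers of a function in $\mathcal Q$ over a round set is again round.

**Lemma 4.** *A round set with more than one point includes an arc.*

**Proof.** Among its round subsets with more than one point, choose $K$ to maximize the dimension of
$$\mathcal Q_K=\{q\in\mathcal Q\mid q=0\text{ on }K\}.$$
By this choice and the preceding observation, a function in $\mathcal Q$ that is nonconstant on $K$ has at most one minimizer on $K$.

Let $\Sigma\supset K$ be the common zero set of $\mathcal Q_K$. It is either an affine set or a sphere within an affine set. The set $K$ has no isolated point, since such a point would minimize every $q\in\mathcal Q$ on $K$. Hence $\Sigma$ has positive dimension, and it suffices to show that $K$ is open in $\Sigma$.

Let $y\in\Sigma$ be close enough to a given point of $K$ that, by local compactness, $y$ has a nearest point $x_1$ in $K$. Let $\beta\ge0$ be the largest number for which
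$$q(x)=|x-y|^2-|x_1-y|^2-\beta|x-x_1|^2$$
is nonnegative on $K$. It exists because $K\ne\{x_1\}$.

Suppose that $q\notin\mathcal Q_K$. Then $x_1$ is its only minimizer on $K$. Take a closed ball $C$ around $x_1$ with $K\cap C$ compact, and put $g=q+\iota_{K\cap C}$. For $\pi$ near $0$, the set $P_g(\pi)$ lies in $\operatorname{int}C$ by (2.1). Its elements are local, hence global, minimizers on $K$ of the function $q_\pi$, which is nonconstant on $K$. So $P_g(\pi)$ is a singleton.

Lemma 3 now gives $q\ge\frac\sigma2|\cdot-x_1|^2$ on $K\cap C$. Roundness extends this inequality to $K$, contradicting the maximality of $\beta$.

Therefore $q\in\mathcal Q_K$, and $0=q(y)=-(1+\beta)|y-x_1|^2$. Thus $y=x_1\in K$. $\square$

**Lemma 5.** *Assume dense uniqueness. If $(\tilde x,\tilde v)\in\Gamma$ has $\lambda:=\ell(\tilde x,\tilde v)>0$, then for $\pi=(\tilde v+\lambda\tilde x,\lambda)$ the set $S(\pi)$ includes an arc of local minimizers of $f_\pi$.*

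**Proof.** Write $\pi=(z,\lambda)$. Since $\tilde v$ is proximal, Lemma 2 applies at $(\tilde x,\tilde v)$ with $\bar\lambda=\lambda+1$ and provides $\delta$. In particular, $\tilde x$ minimizes $f_\pi$ on $B(\tilde x,\delta)$.

Let $Y=B(\tilde x,\delta')$ with $\delta'\le\delta$, and let $K=\operatorname{argmin}_Yf_\pi$. On $K$, the function $f$ agrees with a polynomial independent of $\delta'$. For small $\delta'$, every pair $(x,z-\lambda x)$ with $x\in K$ therefore belongs to $\Gamma$ and satisfies (2.5). Thus $K\subset S(\pi)$.

If $K=\{\tilde x\}$, the growth in Lemma 1 would give $\ell(\tilde x,\tilde v)<\lambda$. So $K$ has more than one point.

Apply the perturbation test with $G=f_\pi$. Up to a constant, $f_\pi+\tau q=f_{\pi_\tau}$, where $\pi_\tau=(z_\tau,\lambda_\tau)\to\pi$. With $v_\tau=z_\tau-\lambda_\tau x_\tau$, we have
$$(x_\tau,v_\tau,f(x_\tau))\to(x_1,z-\lambda x_1,f(x_1)).$$
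For small $\tau$, the pair $(x_\tau,v_\tau)$ consequently lies in $\Gamma$, satisfies (2.5), and has $\ell(x_\tau,v_\tau)\le\lambda_\tau\le\bar\lambda$. By Lemma 2, $x_\tau$ minimizes $f_{\pi_\tau}$ on $Y$. Hence $K$ is round, and Lemma 4 applies. $\square$

Under dense uniqueness and the absence of arcs of local minimizers, Lemma 5 shows that $\ell=0$ on $\Gamma$. Now apply Lemma 2 at $(\bar x,\bar v)$ with $\bar\lambda=0$. It gives (1.4) with $s=0$ for the proximal subgradients in a smaller window, and hence by limits for all subgradients in that window. This proves Theorem 1, subject to Lemma 1.

For Lemma 1 we need an index estimate for functions with a Lipschitz gradient. Let $\mathbb S^m$ denote the unit sphere in $\mathbb R^{m+1}$.

**Lemma 6.** *Let $w:\mathbb R^n\to\mathbb R$ have a Lipschitz gradient that differs from a positive multiple of the identity by a bounded mapping. Let $A$ be a nonempty closed set, let $m\ge0$, and let $\mathcal H$ be a homotopy class of continuous maps $\mathbb S^m\to\mathbb R^n\setminus A$. Suppose that*
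$$c(w):=\inf_{\gamma\in\mathcal H}\max(w\circ\gamma)<\inf_Aw.$$
*Then there are points $\xi_j\to\xi$ with $\nabla w(\xi)=0$ and $w(\xi)=c(w)$, such that $\nabla w$ is differentiable at each $\xi_j$ and $\nabla^2w(\xi_j)$ has at most $m$ negative eigenvalues, counted with multiplicity.*

**Proof.** First consider a smooth function $\omega$ with compact sublevel sets and finitely many critical points, all nondegenerate, and with $c=c(\omega)<\inf_A\omega$. We claim that it has a critical point of index at most $m$ at level $c$.

Otherwise, for small $\tau>0$, the set $\{\omega\le c+\tau\}$ misses $A$ and deformation retracts onto $\{\omega\le c-\tau\}$ with only cells of dimension greater than $m$ attached [12, Theorems 3.1, 3.2 and Remark 3.3]. A map of $\mathbb S^m$ can be homotoped off such cells. This would give a member of $\mathcal H$ with values in $\{\omega\le c-\tau\}$, contrary to the definition of $c$.

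Now put $w_a(\xi)=w(\xi)-a\cdot\xi$. The sublevel sets of these functions are bounded uniformly for $|a|\le1$. Therefore $c(w_a)\to c(w)$ and $\inf_Aw_a\to\inf_Aw$ as $a\to0$.

By Rademacher's theorem and the area formula [5], for almost every $a$ the mapping $\nabla w$ has a nonsingular derivative at every solution of $\nabla w(\xi)=a$. These solutions are isolated and form a compact set, so there are finitely many. Fix such an $a$, small enough that $c(w_a)<\inf_Aw_a$.

Near each critical point $\xi_0$ of $w_a$, let $T$ be the second-order Taylor polynomial of $w_a$, and replace $w_a$ by
$$w_a+\chi\big((\cdot-\xi_0)/r\big)\,(T-w_a).$$
Here $\chi$ is smooth, equals $1$ on $B(0,1)$, and is supported in $B(0,2)$. On $B(\xi_0,2r)$ we have $T-w_a=o(r^2)$ and $\nabla T-\nabla w_a=o(r)$. Outside $B(\xi_0,r)$, the norm $|\nabla T|$ is at least a fixed positive multiple of $r$. For small $r$, the replacement therefore creates no critical points.

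Next convolve with a smooth even probability kernel of very small support. On each $B(\xi_0,r/2)$ this only adds a constant. Outside these balls the gradient is Lipschitz and bounded away from zero, so it remains nonzero. We obtain smooth functions converging uniformly to $w_a$, with the same critical points and the same Hessians at those points.

By the first part of the proof and finiteness, $w_a$ has a critical point of index at most $m$ at level $c(w_a)$. Let $a\to0$ and take a convergent subsequence of these points. $\square$

**Lemma 7.** *Let $g$ be confined and $\Omega\subset\mathbb R^{n+1}$ open. For $\pi=(z,\lambda)\in\Omega$, let $E(\pi)$ be the set of $x$ such that, for some $t\ge0$,*
$$(z+tx,\lambda+t)\in\Omega\quad\text{and}\quad x\in P_g(z+tx,\lambda+t).$$
*If $E(\pi)$ has at most one element for a dense set of $\pi\in\Omega$, then $P_g$ is convex-valued on $\Omega$.*

**Proof.** Write $P=P_g$, and suppose the conclusion fails. Among all $\pi\in\Omega$ and all faces of $\operatorname{conv}P(\pi)$ not included in $P(\pi)$, choose a face $F$ of least dimension $k$. Let $\pi_0$ be its parameter. Extreme points of $\operatorname{conv}P(\pi_0)$ belong to $P(\pi_0)$, so $k\ge1$.

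The relative boundary $\Sigma$ of $F$ is homeomorphic to $\mathbb S^{k-1}$. It is a union of faces of lower dimension, so $\Sigma\subset P(\pi_0)$. Choose $a\in F\setminus P(\pi_0)$, necessarily in the relative interior of $F$. Let $L$ be the subspace parallel to $F$, and put $A=a+L^\perp$.

Since $F$ is a face and $F\cap A=\{a\}$, the point $a$ is not in the convex hull of the compact set $A\cap P(\pi_0)$. There is accordingly $b\in L^\perp$ with
$$b\cdot(x-a)>0\quad\text{for }x\in A\cap P(\pi_0).$$
If that set is empty, take $b=0$.

Let $\operatorname{dom}g\subset B(0,R)$. Fix $t>0$ and an open neighborhood $N\subset\Omega$ of $\pi_0$ such that
$$(z+ty,\lambda+t)\in\Omega\quad\text{for }(z,\lambda)\in N,\ |y|\le R+1.\tag{2.6}$$
Let $d_A$ be the distance from $A$, and let $m_0=\min g_{\pi_0}$. The lsc function $g_{\pi_0}+\frac t2d_A^2$ is at least $m_0$, with equality exactly on $A\cap P(\pi_0)$. It is therefore bounded away from $m_0$ on $\{x\mid b\cdot(x-a)\le0\}$. For small $\tau>0$, it follows that
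$$g_{\pi_0}(x)+\tau b\cdot(x-a)+\tfrac t2d_A^2(x)>m_0\quad\text{for all }x.$$
On $\Sigma$, however, $g_{\pi_0}(x)+\tau b\cdot(x-a)=m_0$. Thus
$$\max_\Sigma g_\pi<\min\big\{g_\pi+\tfrac t2d_A^2\big\}\tag{2.7}$$
for some $\pi\in N$, and by continuity for a nonempty open set of $\pi\in N$.

Fix $\pi=(z,\lambda)$ in that open set with $E(\pi)$ having at most one element. Since $P(\pi)\subset E(\pi)$, the function $G=g_\pi$ has a unique minimizer $x^*$, and $E(\pi)=\{x^*\}$. We will produce a second element of $E(\pi)$.

Define
$$u(y)=\min_x\{G(x)+\tfrac t2|x-y|^2\},\qquad w(\xi)=\max_y\{u(y)-t|y-\xi|^2\}.$$
Then $u\le w\le G$, and $x^*$ is the unique minimizer of both $u$ and $w$. With $\varphi(y)=t^{-1}h_{\lambda+t}(z+ty)$, direct calculation and (2.2) give
$$w(\xi)=t|\xi|^2-t\min_y\{\varphi(y)+\tfrac12|y-2\xi|^2\},\qquad\partial\varphi(y)=\operatorname{conv}P(z+ty,\lambda+t).$$
By Moreau's theorem [13], each $\xi$ has a unique representation
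$$2\xi=y+p,\quad p\in\partial\varphi(y),\qquad\text{and then}\quad\nabla w(\xi)=2t(\xi-p)=t(y-p).\tag{2.8}$$
Here $p$ is Lipschitz continuous in $\xi$, and $|p|\le R$. Thus $w$ has the regularity required in Lemma 6.

Let $\mathcal H$ be the homotopy class in $\mathbb R^n\setminus A$ of a homeomorphism $\mathbb S^{k-1}\to\Sigma$. By (2.7),
$$c(w)\le\max_\Sigma G<\inf_Au\le\inf_Aw.$$
Orthogonal projection onto $a+L$, followed by radial projection from $a$, retracts $\mathbb R^n\setminus A$ onto $\Sigma$. Hence $\mathcal H$ contains no constant map. On the other hand, $x^*\notin A$, and the sublevel sets of $w$ just above its minimum lie in a ball around $x^*$ that misses $A$. It follows that $c(w)>\min w$.

Lemma 6 with $m=k-1$ now gives $\xi_j\to\xi$, where $\xi\ne x^*$ is a critical point of $w$. Write $2\xi_j=y_j+p_j$ as in (2.8). Both $y_j$ and $p_j$ tend to $\xi$, and $|\xi|\le R$. By (2.6), $\pi_j=(z+ty_j,\lambda+t)$ belongs to $\Omega$ for large $j$.

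For these $j$ we claim that $p_j\in P(\pi_j)$. Otherwise, the face of $\operatorname{conv}P(\pi_j)$ having $p_j$ in its relative interior has dimension at least $k$, by the choice of $k$. For small $e$ parallel to that face, $p_j+2e\in\partial\varphi(y_j)$. Formula (2.8) then gives
$$\nabla w(\xi_j+e)=\nabla w(\xi_j)-2te.$$
So $\nabla^2w(\xi_j)$ has at least $k$ negative eigenvalues, which is impossible.

Passing to the limit by (2.1) gives $\xi\in P(z+t\xi,\lambda+t)$. In view of (2.6), $\xi\in E(\pi)$. This contradicts $E(\pi)=\{x^*\}$. $\square$

**Proof of Lemma 1.** Let $g=f+\iota_C$, and let $\Omega$ be the open set of parameters with positive last coordinate that are trapped by $C$. The definitions give $E(\pi')\subset S(\pi')$ for $\pi'\in\Omega$. Lemmas 7 and 3 therefore apply. They give a unique minimizer $p(\pi')$ for $\pi'$ near $\pi$, Lipschitz continuous in the first parameter, and they give the growth inequality at $p=p(\pi)$.

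Suppose $S(\pi)$ also contains a point $x_1\ne p$. Since $z-\lambda x_1$ is a proximal subgradient at $x_1$, for large $t$ the point $x_1$ is a strict local minimizer of $f_{y_1,\mu}$, where
$$(y_1,\mu)=(z+tx_1,\lambda+t).$$
A small closed ball $C_1$ around $x_1$, not containing $p$, traps $(y_1,\mu)$. Applying the first paragraph to $C_1$ gives a Lipschitz mapping $p_1$ near $y_1$ with
$$p_1(y_1)=x_1,\qquad p_1(y)\in C_1\cap S(y,\mu).$$
Define $\Phi(y,t')=(y-t'p_1(y),\,\mu-t')$. Then $\Phi(y_1,t)=\pi$, and
$$p_1(y)\in C_1\cap S(\Phi(y,t'))\quad\text{for all }y\text{ near }y_1\text{ and all }t'.$$

By (2.1), $\pi$ has an open neighborhood $N\subset\Omega$ on which $p(\pi')\in S(\pi')\setminus C_1$. Choose $y_2$ near $y_1$ where $p_1$ is differentiable. Then choose $t_2$ near $t$ such that $I-t_2\nabla p_1(y_2)$ is nonsingular and $\Phi(y_2,t_2)\in N$.

The continuous mapping $\Phi$ has a nonsingular derivative at $(y_2,t_2)$. By Brouwer's fixed point theorem, its image includes a neighborhood of $\Phi(y_2,t_2)$. For all $\pi'$ in a nonempty open subset of $N$, the set $S(\pi')$ thus has one point inside $C_1$ and another outside it. This contradicts dense uniqueness. $\square$

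The proofs of Theorems 1, 2 and 3 are now complete.

## 3 Application to the proximal point algorithm

Localized to a window $W$ around $(\bar x,0)$, a proximal point step from $x_k$ with step size $c_k>0$ asks for $x_{k+1}$ satisfying
$$\big(x_{k+1},\,c_k^{-1}(x_k-x_{k+1})\big)\in W\cap\operatorname{gph}\partial_pf.\tag{3.1}$$
This says that $x_{k+1}\in S(x_k/c_k,1/c_k)$. Pennanen [15] proved local convergence of such iterations under local maximal monotonicity, among other conditions. In [18, Theorem 4], variational convexity was used to interpret the steps as local minimization.

At a strict local minimizer, both conclusions follow from knowing only that a dense set of steps are unambiguous. The density here refers to all centers and step sizes, as in Definition 2, and not just to centers near $\bar x$.

**Theorem 4** (proximal point iterations under dense uniqueness)**.** *Let $\bar x\in\operatorname{dom}f$ be a strict local minimizer of $f$, and assume dense uniqueness in a window $W$ around $(\bar x,0)$. For each $\bar c>0$ there are $\delta>0$ and a closed ball $C$ around $\bar x$ with the following property. Whenever $|x_0-\bar x|<\delta$ and $c_k\ge\bar c$ for all $k$, condition (3.1) determines exactly one sequence. That sequence satisfies*
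$$\{x_{k+1}\}=\operatorname*{argmin}_{x\in C}\Big\{f(x)+\frac1{2c_k}|x-x_k|^2\Big\},\tag{3.2}$$
*and it converges to $\bar x$.*

**Proof.** Translate so that $\bar x=0$. By Theorem 2, (1.4) holds with $s=0$ in a window $W'=X'_{\varepsilon'}\times V'\subset W$. Choose a closed ball $C\subset X'$ around $0$ on which $0$ is the only minimizer of $f$.

Let $|u|<\delta$ and $c\ge\bar c$, and let $x$ minimize $f+\frac1{2c}|\cdot-u|^2$ over $C$. Put $v=(u-x)/c$. Comparison with the point $0$ gives
$$|x-u|\le|u|,\qquad|v|\le\delta/\bar c,\qquad f(x)\le f(0)+\delta^2/(2\bar c).$$
For small $\delta$, independently of $u$ and $c$, we get $x\in\operatorname{int}C$ and $(x,v)\in W'\cap\operatorname{gph}\partial_pf$. Hence $C$ traps $(u/c,1/c)$, and Lemma 1 gives $S(u/c,1/c)=\{x\}$.

Monotonicity in $W'$, tested against $(0,0)$, gives $(u-x)\cdot x\ge0$. Consequently
$$|x|^2+|u-x|^2\le|u|^2.$$
By induction, the iterates are uniquely determined, satisfy (3.2), and remain in $B(0,\delta)$. Moreover $\sum_k|x_{k+1}-x_k|^2<\infty$, so $v_{k+1}=(x_k-x_{k+1})/c_k\to0$. By (1.4),
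$$f(x_{k+1})\le f(0)+v_{k+1}\cdot x_{k+1}.$$
Every cluster point of the sequence therefore minimizes $f$ on $C$, and so equals $0$. $\square$

## References

[1] Bačák, M., Borwein, J. M., Eberhard, A., and Mordukhovich, B. S., "Infimal convolutions and Lipschitzian properties of subdifferentials for prox-regular functions in Hilbert spaces," *J. Convex Analysis* **17** (2010), 737–763.

[2] Banchoff, T. F., "The spherical two-piece property and tight surfaces in spheres," *J. Differential Geometry* **4** (1970), 193–205.

[3] Cecil, T. E., "Taut and Dupin submanifolds," in *Tight and Taut Submanifolds*, MSRI Publications **32**, 1997.

[4] Drusvyatskiy, D., and Lewis, A. S., "Tilt stability, uniform quadratic growth, and strong metric regularity of the subdifferential," *SIAM J. Optimization* **23** (2013), 256–267.

[5] Evans, L. C., and Gariepy, R. F., *Measure Theory and Fine Properties of Functions*, CRC Press, 1992.

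[6] Gfrerer, H., "On second-order variational analysis of variational convexity of prox-regular functions," arXiv:2408.13795.

[7] Khanh, P. D., Khoa, V. V. H., Mordukhovich, B. S., and Phat, V. T., "Variational and strong variational convexity in infinite-dimensional variational analysis," arXiv:2309.13779.

[8] Khanh, P. D., Mordukhovich, B. S., and Phat, V. T., "Variational convexity of functions and variational sufficiency in optimization," arXiv:2208.14399.

[9] Kuiper, N. H., "Geometry in curvature theory," in *Tight and Taut Submanifolds*, MSRI Publications **32**, 1997.

[10] Lasry, J.-M., and Lions, P.-L., "A remark on regularization in Hilbert spaces," *Israel J. Mathematics* **55** (1986), 257–266.

[11] Lazer, A. C., and Solimini, S., "Nontrivial solutions of operator equations and Morse indices of critical points of min-max type," *Nonlinear Analysis* **12** (1988), 761–775.

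[12] Milnor, J., *Morse Theory*, Princeton University Press, 1963.

[13] Moreau, J.-J., "Proximité et dualité dans un espace hilbertien," *Bulletin de la Société Mathématique de France* **93** (1965), 273–299.

[14] Motzkin, T., "Sur quelques propriétés caractéristiques des ensembles convexes," *Atti Accad. Naz. Lincei Rend.* **21** (1935), 562–567.

[15] Pennanen, T., "Local convergence of the proximal point algorithm and multiplier methods without monotonicity," *Mathematics of Operations Research* **27** (2002), 170–191.

[16] Poliquin, R. A., and Rockafellar, R. T., "Prox-regular functions in variational analysis," *Transactions of the American Mathematical Society* **348** (1996), 1805–1838.

[17] Rockafellar, R. T., *Convex Analysis*, Princeton University Press, 1970.

[18] Rockafellar, R. T., "Variational convexity and the local monotonicity of subgradient mappings," *Vietnam J. Mathematics* **47** (2019), 547–561.

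[19] Rockafellar, R. T., "Characterizing firm nonexpansiveness of prox mappings both locally and globally," *J. Nonlinear and Convex Analysis* **22** (2021).

[20] Rockafellar, R. T., "Variational convexity and prox-regularity." Its Theorem 1 is restated as Theorem 2.7 of [6].

[21] Rockafellar, R. T., "Derivative tests for prox-regularity and the modulus of convexity," *J. Convex Analysis* **33** (2026), 243–266.

[22] Rockafellar, R. T., and Wets, R. J-B, *Variational Analysis*, Springer-Verlag, 1998.

[23] Wang, X., "On Chebyshev functions and Klee functions," *J. Mathematical Analysis and Applications* **368** (2010), 293–310.
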